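# Limit Laws for the Period of Non-Convergence of the Deflated Gauss–Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a solution has been deflated, the deflated Gauss–Newton method usually wanders for many iterations before converging again. In this paper we ask how long this lasts and where it ends. We answer both questions for deflated solutions with zero residual, in the limit of a large shift $\sigma$ and a small switching threshold $\epsilon$. The time needed to leave a deflated solution is exponentially distributed, on the scale $\sqrt\sigma\,(\pi/2+\sqrt{\epsilon/8}\,\log_2\sigma)$ in every dimension. During that time the method performs a tensor power iteration with the second derivative of the residual, and it leaves along the resulting eigenvector. Under nondegeneracy assumptions on the undeflated method, the whole search is governed by a Markov chain with explicit rates. For quadratic systems this identifies the next root, and shows that the method can stall between two known roots.

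**Key words.** deflation, Gauss–Newton method, tensor power method, metastability

**AMS subject classifications.** 65K05, 65H10, 37D50, 60J28

## 1. Introduction

Deflation finds several solutions of a nonlinear problem by modifying an iteration so that known solutions repel it. Its usefulness depends on what the repelled iterates do next.

Wilkinson analysed deflation for polynomials [13], and Brown and Gearhart extended it to systems [2]. Farrell, Birkisson and Funke made it robust by adding a shift to the deflation operator [8]. Farrell, Beentjes and Birkisson then gave sufficient conditions for one initial guess to produce two solutions [7, Theorem 3.5]. These place the guess in a ball of local convergence for the deflated problem, so they describe runs that do not wander.

Bloor Riley, Webb and Baker [1] brought deflation to nonlinear least squares. Their methods take a deflated step only when a certain inner product exceeds a threshold $\epsilon$. In their experiments, convergence is preceded by a "period of non-convergence" whose length appears unpredictable. It has also been remarked that a large shift keeps iterates near a known solution [11]. We know of no earlier theorem giving the distribution of this period, or of the solution that ends it.

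We find both distributions when the shift is large and the threshold is small. The threshold is central to the argument: deflated steps scramble the distance to the known solution, while the occasional undeflated steps select a direction.

Several ideas are borrowed. Angle doubling in Newton's method for $x^2+1$ is classical [12], and the map on directions is a nonsymmetric form of the higher-order power method [4]. Hubbard and Papadopol studied the invariant lines joining roots of quadratic systems [9]. Our arcs are the standard pairs of hyperbolic dynamics, and our estimates of their heights are a growth lemma [3, 5]. Keller and Liverani [10] and Dolgopyat and Wright [6] obtained escape rates and Markov chain limits for perturbed expanding interval maps. Our map is multidimensional and has poles, so we prove the estimates directly.

In Section 2 we describe single steps near a deflated solution. In Section 3 we state and prove the limit laws, and in Section 4 we apply them to quadratic systems and to Himmelblau's function.

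## 2. Deflation near a known solution

Let $r:\mathbb R^\ell\to\mathbb R^m$ be smooth and $f=\frac12\|r\|^2$. Where $J_r$ has full column rank, the Gauss–Newton step is $p=-J_r^+r$. Let $Y$ be a finite set of deflated points. Except in Section 3.5, each $y\in Y$ has $r(y)=0$ and $J_r(y)$ of full column rank. We use the operator from the experiments of [1], with a general shift:
$$
\mu(x)=\prod_{y\in Y}\left(\sigma+\|x-y\|^{-2}\right),\qquad \eta=\log\mu,\qquad \delta=\langle\nabla\eta,p\rangle .
$$

**Algorithm 2.1** (the "good" deflated Gauss–Newton method [1]). For $k=0,1,\dots$:

- If $\delta(x^k)>\epsilon$, take the *deflated step* $x^{k+1}=x^k+p(x^k)/(1-\delta(x^k))$.
- Otherwise take the *undeflated step* $x^{k+1}=x^k+\alpha\,p(x^k)$.

We use Armijo backtracking: $\alpha$ is the first of $1,\frac12,\frac14,\dots$ with $f(x+\alpha p)\le f(x)+c_0\alpha\nabla f(x)^Tp$, where $0<c_0<\frac12$. Near $y\in Y$ this gives $\alpha=1$, because $\nabla f^Tp\ge-2f$ and $f(x+p)=O(\|x-y\|^4)$.

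The problem is fixed, and all limit laws refer to
$$
\epsilon\to0,\qquad \sigma\ge\epsilon^{-8}. \tag{2.1}
$$
Using shift $\sigma$ on $r$ is equivalent to using shift $1$ on $r(x/\sqrt\sigma)$. Thus (2.1) also describes the unit shift on a problem with widely separated solutions. We write
$$
h=\sigma^{-1/2},\qquad \epsilon=2\sin^2b,\qquad L=\log_2(1/h),\qquad E=hb^{-5},
$$
so that $b\to0$, $h\le16b^8$ and $E\le16b^3$. Constants $c$ and $C$ are positive and independent of $h$ and $b$.

### 2.1. Linear residuals

Suppose $r$ is linear and $Y=\{0\}$. At $x=htu$, with $\|u\|=1$, we have $\delta=2/(1+t^2)$. The deflated step fixes $u$ and sends
$$
t\mapsto\frac{2t}{1-t^2}.
$$
With $t=\tan\psi$, this is $\psi\mapsto2\psi$. Doubling continues until $\psi$ comes within $b$ of $\pi/2$ modulo $\pi$, when an undeflated step is taken. A long jump occurs only if $\psi$ lands within $O(h)$ of $\pi/2$.

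### 2.2. Attracting directions

For a nonlinear residual the undeflated step misses $y$ by a second order term.

**Definition 2.2.** For $y\in Y$ let
$$
Q(u)=\tfrac12J_r(y)^+D^2r(y)[u,u],\qquad F(u)=Q(u)/\|Q(u)\|.
$$
If $F(v)=v$, the *multipliers* of $v$ are the eigenvalues of $DF(v)$ on $v^\perp$. If all have modulus less than $1$, we call $v$ an *attracting direction* and $(y,v)$ a *state*.

### 2.3. The two steps in polar coordinates

Translate $y$ to $0$ and write
$$
x=su,\qquad \|u\|=1,\qquad s=ht,\qquad t=\tan\psi,\qquad a=\log|s|,
$$
where $s$ is small and may have either sign. Since $x+p=J_r^+(J_rx-r)$, Taylor's theorem gives $x+p=s^2q(s,u)$, with $q$ smooth and $q(0,u)=Q(u)$. The undeflated step is therefore
$$
a^+=2a+\log\|q\|,\qquad u^+=q/\|q\|. \tag{2.2}
$$

The point $y$ contributes $-2u/(s(1+t^2))$ to $\nabla\eta$. The other points contribute $h^2$ times a smooth function, and $h^2=(h^2+s^2)/(1+t^2)$. Hence
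$$
\delta=2\cos^2\psi\,(1+A),\qquad A=s\,\phi(s,u), \tag{2.3}
$$
where $\phi$ and its derivatives are bounded uniformly in $h$.

Put $B=sq/\delta$. The deflated step is $x^+=\frac{s\delta}{\delta-1}(u-B)$, that is,
$$
u^+=\frac{u-B}{\|u-B\|},\qquad
\psi^+=\arg\big(\cos2\psi+2A\cos^2\psi+\mathrm i\,\|u-B\|(1+A)\sin2\psi\big).
$$
For $|t|\le4/b$ and $j\le2$, the $j$th derivatives of $A$ and $B$ in $(\psi,u)$ are $O(hb^{-3-j})$. Multiply $A$ and $B$ by a $\pi$-periodic cutoff in $\psi$ that equals $1$ for $|t|\le2/b$, vanishes for $|t|\ge4/b$, and has $j$th derivative $O(b^{-j})$. This defines a map for all real $\psi$ and all unit $u$,
$$
\Phi(\psi,u)=(2\psi,u)+O(E)\quad\text{in }C^2, \tag{2.4}
$$
which agrees with the deflated step for $|t|\le2/b$. It doubles $\psi$ exactly when $\psi\in\pi\mathbb Z$.

We also have
$$
t^+=\frac{2t\,\|u-B\|(1+A)}{1-t^2+2A}.
$$
So for $|t|\le\frac12$ or $2\le|t|\le2/b$, the deflated step is
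$$
(a^+,u^+)=\Big(a+\log\frac{2}{|1-t^2|},\,u\Big)+O\big(|s|(1+t^2)\big), \tag{2.5}
$$
where the error bound also holds for two derivatives in $(a,u)$.

## 3. The period of non-convergence

The time scale in both of our theorems is
$$
\Theta=\sqrt\sigma\left(\frac\pi2+\sqrt{\frac\epsilon8}\,\log_2\sigma\right).
$$
The only randomness in the algorithm is the initial guess. Let $X$ and $U$ be independent, with $X$ exponential of mean $1$ and $U$ uniform on $(-1,1)$. The symbol $\Rightarrow$ denotes convergence in distribution under (2.1).

**Theorem 3.1.** *Let $y\in Y$, let $w$ be a unit vector, and let $\tau$ be the first $k$ with $\|x^k-y\|>\rho$.*

*(a) Suppose $F^k(w)$ converges to an attracting direction $v$. Fix a sufficiently small $\rho>0$. Let $x^0=y+Sw$, where $S$ has a fixed density on a sufficiently short interval $(0,s_0)$. Then*
$$
\Big(\frac{\tau}{\rho\Theta},\ x^\tau-y\Big)\Rightarrow\Big(X,\ \frac{\rho}{U}\,v\Big).
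$$

*(b) Suppose only that $Q$ has no zero on the unit sphere, as is the case generically. Let $\rho=\sigma^{-\vartheta}$ for a fixed $\vartheta\in(0,\frac14)$, and let $x^0=y+hSw$ with $S$ uniform on $[\frac12,2]$. Then*
$$
\Big(\frac{\tau}{\rho\Theta},\ \frac{\rho}{\|x^\tau-y\|}\Big)\Rightarrow(X,|U|).
$$

What happens after time $\tau$ depends on the undeflated method. A *new minimizer* is a point $z\notin Y$ with $\nabla f(z)=0$, a positive definite Hessian of $f$, and $J_r(z)$ of full column rank.

**Definition 3.2.** Given a line $x+\xi w$, let $x^k(\xi)$ be the *undeflated* iterates started on it. A point of the line is *regular* if both of the following hold.

1. None of its iterates lies in $Y$. Near each of them, $J_r$ has full column rank and $\alpha$ is constant.
2. Either the iterates converge to a new minimizer $z$, or there is a state $(y,v)$ such that $x^k\to y$, $(x^k-y)/\|x^k-y\|\to v$, and the sequence $\partial_\xi\log\|x^k-y\|$ is unbounded.

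The *outcome* of the point is $z$ or $(y,v)$, respectively.

The unboundedness in condition 2 is a transversality requirement. Under quadratic convergence this derivative normally doubles at each step.

Let $T$ be the index of the last iterate of Algorithm 2.1 produced by a deflated step. We set $T=\infty$ if there are infinitely many such steps or the iteration breaks down. This is the length of the period of non-convergence.

**Theorem 3.3.** *Let $\mathcal S$ be a finite set of states. Suppose that for each $(y,v)\in\mathcal S$, almost every point of $y+\mathbb Rv$ is regular, and its outcome is a new minimizer or lies in $\mathcal S$. Let $x^0$ have a fixed density on some line, and be almost surely regular with outcome in $\mathcal S$.*

*Let $Z$ be the continuous-time Markov chain that starts at the outcome of $x^0$, is absorbed at new minimizers, and jumps from $(y,v)$ to $\omega\neq(y,v)$ at rate*
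$$
\frac12\int_{\{s\,:\ y+sv\text{ has outcome }\omega\}}\frac{ds}{s^2}. \tag{3.1}
$$
*Then for every $\lambda>0$ and every new minimizer $z$,*
$$
\mathbb P\big(T\le\lambda\Theta\text{ and }x^k\to z\big)\to\mathbb P(Z(\lambda)=z),\qquad
\mathbb P(T>\lambda\Theta)\to\mathbb P(Z(\lambda)\in\mathcal S).
$$

By dominated convergence, the theorem extends to mixtures of such initial distributions, including densities on $\mathbb R^\ell$. It says that, whatever the dimension, deflation acts as a multistart method on finitely many lines.

### 3.1. Arcs

Fix a state $(y,v)$. Since $DF(v)v=0$, the matrix $DF(v)$ has spectral radius less than $1$. Choose a norm and a number $\kappa<1$ with $\|DF\|_*\le\kappa$ near $v$. We take $\zeta>0$ sufficiently small and then fix $\rho\le\zeta^2$.

An *arc* is a $C^2$ graph $u(\cdot)$ over an interval of one of the coordinates $a$, $\psi$ or $s$. It carries a positive $C^1$ density $g$ in that coordinate. Its *mass* is $\int g$ and its *height* is $\sup g$. We write
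$$
S_1=\|u'\|_*,\qquad S_2=\|u''\|_*,\qquad D=|g'/g|.
$$
Densities are pushed forward by the iteration and are never renormalized. The mass and height of a family of arcs are the sums over its members. Null sets are ignored. Two kinds of arc recur.

- An *outer arc* uses the coordinate $a$. It has $|s|\le\rho$, $\|u-v\|_*\le\zeta$, $S_1,S_2\le\zeta$ and $D\le2$.
- A *launch arc* uses the coordinate $\psi$. It has $\frac12\le|t|\le2$, $S_1,S_2\le1$ and $D\le D_0$, where $D_0\ge4$ is fixed in Lemma 3.4. Its interval has length less than $1$, so its mass is at most its height.

Differentiating (2.2) with respect to $a$ along an arc gives
$$
\dot a^+=2+O(|s|+S_1),\qquad \ddot a^+=O(|s|+S_1^2+S_2),
$$
$$
\|\dot u^+\|_*\le\kappa S_1+C|s|(1+S_1),\qquad \|\ddot u^+\|_*\le S_2+C(|s|+S_1^2).
$$
So wherever $|s|\le\rho$, $\|u-v\|_*\le\zeta$ and $S_1\le\zeta$, we have $\dot a^+\ge\frac32$, $|s^+|\le|s|/2$, and
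$$
\begin{aligned}
\|u^+-v\|_*&\le\kappa\|u-v\|_*+C|s|, & S_1^+&\le\tfrac23S_1+C|s|,\\
S_2^+&\le\tfrac23S_2+C(|s|+S_1^2), & D^+&\le\tfrac23D+C(|s|+S_1^2+S_2).
\end{aligned} \tag{3.2}
$$
Here $C$ does not depend on $\zeta$. Thus an undeflated step maps an outer arc to an outer arc, and multiplies its height by at most $\frac23$.

The *hole* $H$ is the set of $(\psi,u)$ at which $|s|\ge\rho$ or $\delta\le\epsilon$. By (2.3), $\delta\ge\frac12$ for $|t|\le1$. Along an arc in $a$ or $\psi$ with $S_1\le1$,
$$
\frac{d}{da}\log\delta=-\frac{2t^2}{1+t^2}+O(|s|)<0\qquad\text{for }|t|\ge1,\ |s|\le\rho .
$$
Hence an outer arc crosses the threshold $\delta=\epsilon$ at most once. On an arc in $\psi$ with $S_1\le1$, the hole is cut out by intervals with endpoints
$$
\tfrac\pi2+j\pi\pm b+O(h). \tag{3.3}
$$
Outside $H$ we have $|t|\le2/b$, so there the algorithm coincides with $\Phi$.

### 3.2. One cycle of the method

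A *cycle* starts on a launch arc. The iterate first *wanders* under $\Phi$ until it enters $H$. It then either *exits*, meaning that $|s|>\rho$, or *returns* to $\frac12\le|t|\le2$.

**Lemma 3.4.** *Take an outer arc in $H$ of mass $M$ and height $W$, and follow each point until $\frac12\le|t|\le2$. No point exits, and the result is a finite family of launch arcs of height at most $C(M+W)$. The deflated steps move $u$ by $O(E)$ in total. The number of steps is both $O(L)$ and $L+O(\log|t_0|)$, where $t_0$ is the initial value of $t$.*

*Proof.* Apply an undeflated step, detach the subarc on which $\delta>\epsilon$, and repeat with the remainder. This ends after $O(L)$ steps. The $k$th detached arc is an outer arc of height at most $(2/3)^kW$.

The remaining steps are given by (2.5). A point with $|t|>2$ moves to $|t|<2$ in one step. While $|t|<\frac12$, each step multiplies $|t|$ by a factor in $[\frac32,3]$; we call this climbing. At the $i$th of these deflated steps put $\theta_i=\min(t^2,t^{-2})$ and $E_i=|s|(1+t^2)$. Then $\sum\theta_i\le C$ and $\sum E_i\le CE$.

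The main term of $a^+$ in (2.5) has derivative $(1+t^2)/(1-t^2)$, which has modulus at least $1$. Its second derivative is $O(\theta_i)$. So while $S_1,S_2\le1$, we have $|\dot a^+|\ge1-CE_i$ and
$$
S_1^+\le S_1+CE_i,\qquad S_2^+\le S_2+C(\theta_iS_1+E_i),\qquad D^+\le(1+CE_i)D+C(\theta_i+E_i).
$$
On arrival, after changing to the coordinate $\psi$, we get $S_1,S_2\le C(\zeta+E)\le1$ and $D\le C$. This fixes $D_0$. Densities have grown by at most a constant factor.

Each detached arc splits into at most two subarcs that do not climb and at most two that do. Split a climbing subarc according to its number of steps. Every piece except the first and last arrives covering $\frac12\le|t|\le\frac34$, so its height is at most $C$ times its mass. The other pieces, at most six, have height at most $C(2/3)^kW$. Summing over $k$ gives the height bound.

Climbing starts from $|t|\ge ch$, so it takes $O(L)$ steps. If initially $|s|\le c\sqrt h$, one undeflated step gives $|t|=ht_0^2\|q\|<\frac12$. The climb then takes $L-2\log_2|t_0|+O(1)$ steps. Otherwise $L=O(\log|t_0|)$, and the last claim follows from the bound $O(L)$. ∎

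On a launch arc, let $n_*$ be the first time at which the orbit of $\Phi$ lies in $H$. We discard the points with $n_*>\bar n:=\lceil L^3/b\rceil$. A *branch* is a component of $\{n_*=n\}$ with $n\le\bar n$. We identify it with its image under $\Phi^n$.

**Lemma 3.5.** *For a launch arc of mass $M$ and height $W$:*

1. *The discarded mass is at most $h^2W$.*
2. *The branches are arcs in $\psi$ with $S_1,S_2\le1$ and $D\le C$. Their total height is $M/(2b)+O(W)$. So is their total density at each $\psi$ within $b/2$ of $\pi/2$, when $\psi$ is reduced modulo $\pi$.*
3. $\displaystyle\int\min(n_*,\bar n)\,g=\frac{\pi}{2b}M+O(W\log(1/b))$.

The proof is given in Appendix A.

The two lemmas fit together as follows. We have $|d\psi/da|,\ |d^2\psi/da^2|\le1/|t|$, and the logarithmic derivative of $d\psi/da$ has modulus at most $1$. In $H$ we have $|t|\ge1/(2b)$. So the part of a branch with $|s|\le\rho$ consists of at most two arcs in $a$, with $S_1,S_2\le Cb$ and $D\le1+Cb$.

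These are outer arcs. Indeed, the preceding undeflated steps gave $\|u-v\|_*\le\kappa\zeta+C\zeta^2$, and since then $u$ has moved by at most
$$
C\bar nE\le CL^3h^{1/4}=o(1).
$$
If the branch has height $W'$, its part with $|t|\ge t_1$ has mass and height at most $2W'/t_1$ in the coordinate $a$. By Lemma 3.4,
$$
\text{this part produces launch arcs of height at most }CW'/t_1. \tag{3.4}
$$
Taking $t_1=1/(2b)$ covers all the returning points.

### 3.3. Leaving a deflated solution

**Proposition 3.6.** *Start from a finite family of outer arcs in $H$ of mass $M_0\le1$ and height $O(1)$.*

*(i) For $\lambda\ge0$ and an interval $\mathcal I\subset(-1,1)$, the points with $\tau>\lambda\rho\Theta$ and $\rho/s\in\mathcal I$ at exit have mass $\frac12|\mathcal I|e^{-\lambda}M_0+o(1)$.*

*(ii) Apart from mass $o(1)$, the exit points form a family of arcs in the coordinate $s$ of height $O(1)$. On each arc $\tau$ is constant and $D=O(1)$, and $\|u-v\|_*$, $S_1$ and $S_2$ are uniformly $o(1)$.*

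*Proof.* Put $\gamma=h/(b\rho)$, and note that $\gamma\le Ch^{3/8}$. Let $M_j$ and $W_j$ be the mass and height of the launch arcs at the start of cycle $j\ge0$. Lemma 3.4 gives $W_0=O(1)$.

*The number of cycles.* The condition $\rho/s=(\rho/h)\cot\psi\in\mathcal I$ defines an interval of $\psi$ near $\pi/2$. Its length is $(h/\rho)|\mathcal I|(1+O(h^2/\rho^2))$. By Lemma 3.5, the mass exiting through it in cycle $j$ is
$$
\tfrac12|\mathcal I|\,\gamma\,(M_j+O(bW_j)). \tag{3.5}
$$
Together with (3.4) and $h^2\le\gamma b$, this gives
$$
M_{j+1}=(1-\gamma)M_j+O(\gamma bW_j),\qquad W_{j+1}\le CM_j+CbW_j\le CM_j+\tfrac12W_j. \tag{3.6}
$$
Over any initial range of $j$, these imply $\gamma\sum M_j\le1+C\gamma b\sum W_j$ and $\sum W_j\le2W_0+C\sum M_j$. Since $b\to0$,
$$
\sum_{j\ge0}M_j\le\sum_{j\ge0}W_j\le C/\gamma. \tag{3.7}
$$
It follows that $M_j=(1-\gamma)^jM_0+O(b)$ and $\gamma\sum_{i\ge j}M_i=M_j+O(b)$.

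Let $N$ be the number of cycles that a point begins. By (3.5), the points with $N>j$ that exit through $\mathcal I$ have mass
$$
\tfrac12|\mathcal I|(1-\gamma)^jM_0+O(b). \tag{3.8}
$$

*The number of steps.* Let $\tau_j$ be the duration of cycle $j$. For a point that exits or is discarded in that cycle, set $\tau_j=\min(n_*,\bar n)+L$. Then $\tau_j\le C\bar n$, and $\tau=\sum_{j<N}\tau_j+O(L)$ for points that exit.

Put $\bar\tau=\pi/(2b)+L$. The branches of a launch arc of mass $M$ and height $W$ have total height $O(W/b)$. So the integral of $\log|t|$ over them is $O(W\log(1/b))$. Lemmas 3.4 and 3.5 now give
$$
\int\tau_j\,g=\bar\tau M+O(W\log(1/b)).
$$

Subtract from $\tau_j$ its mean on the current launch arc, and set the result to zero when $j\ge N$. These functions are orthogonal, because the earlier ones are constant on each later launch arc. By (3.7) and the Cauchy–Schwarz inequality, the integral of $|\tau-N\bar\tau|$ over the exiting points is at most
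$$
C\big(L+\bar n\gamma^{-1/2}+\gamma^{-1}\log(1/b)\big).
$$
Dividing by $\bar\tau/\gamma$ leaves $O(\gamma+L^3\gamma^{1/2}+b\log(1/b))=o(1)$. Finally,
$$
\bar\tau/\gamma=(\rho/h)(\pi/2+bL)=\rho\Theta(1+o(1)).
$$
So (3.8) proves (i).

*The exit arcs.* These are the parts of the branches with $|s|>\rho$. There $d\psi/ds=h/(h^2+s^2)\le h/\rho^2$. In the coordinate $s$ they therefore have $S_1,S_2=O(h)$ and $D=O(1)$. By (3.7), their total height is at most $(h/\rho^2)\,C/(b\gamma)=O(1)$.

Call a return *long* if it starts from $|s|>\sqrt h$. By (3.4) and (3.7), the long returns of all the cycles produce launch arcs of total height $O(\sqrt h/(b\gamma))$. Estimates (3.5) and (3.6) apply to any subfamily of launch arcs. They show that a subfamily of height $W'$ loses mass at most $C\gamma W'$ by exit in each subsequent cycle. So the points that exit within $L$ cycles of a long return, or of the start, have mass $O(L\sqrt h/b+L\gamma)=o(1)$.

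At every other exit, (3.2) gives
$$
\|u-v\|_*\le C(\kappa^L+\sqrt h+\bar nE)=o(1).
$$
Since $u$ varies by $O(h)$ along an exit arc, we obtain (ii) by keeping the arcs that contain such a point. ∎

### 3.4. Convergence and non-convergence

It remains to follow the iterates away from $Y$.

**Lemma 3.7.** *Take a regular point of a line and a number $D_1$. There are an open parameter interval $I$ around the point and an integer $K$ with the following property for small $\epsilon$. Consider a curve on a subinterval of $I$ that is sufficiently $C^2$-close to the line, carrying a density $g$ with $|g'/g|\le D_1$.*

- *If the outcome is a new minimizer $z$, then from each point of the curve Algorithm 2.1 takes only undeflated steps and converges to $z$.*
- *If the outcome is a state, then $K$ undeflated steps take the curve to an outer arc in $H$ for that state, of height at most $C\sup g$.*

*Proof.* On compact sets that avoid $Y$ and on which $J_r$ has full rank, $\delta=O(h^2)\le\epsilon$. So near the regular point, any fixed number of steps are undeflated. They form a smooth map that does not depend on $\sigma$ or $\epsilon$.

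Near $z$ we have $\|p\|\le C\|x-z\|$, the function $f$ decreases, and $\alpha$ is bounded below. Hence a small sublevel neighbourhood of $z$ is invariant, and the iterates in it converge to $z$. This proves the first case.

In the second case let $(a_k,u_k)$ be the coordinates of $x^k(\xi)$, and let dots denote $\partial_\xi$. At the regular point, (2.2) gives
$$
\|\dot u_{k+1}\|_*\le\kappa\|\dot u_k\|_*+Ce^{a_k}\big(|\dot a_k|+\|\dot u_k\|_*\big)
$$
for large $k$. If $\zeta|\dot a_k|\le\|\dot u_k\|_*$ for all large $k$, then $\dot u_k\to0$ and $\dot a_k\to0$. This contradicts regularity. So $S_1<\zeta$ for some arbitrarily large $k$.

From then on (3.2) applies. It shows in turn that $S_1$, $S_2$ and $D$ tend to zero at this point, uniformly over the allowed densities. Choose $K$ so that the inequalities defining an outer arc are strict. They persist for nearby points and $C^2$-close curves, and $|\dot a_K|$ stays bounded below. The image stays a fixed distance from $y$, so it lies in $H$. ∎

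*Proof of Theorem 3.1.* (a) Choose $k$ with $\|F^k(w)-v\|_*<\zeta/2$, and apply (2.2) $k$ times to the ray $y+sw$. For small $s\ne0$ this gives $\|u-v\|_*<\zeta$ and $S_1=O(|s|)$. By (3.2), these points are regular with outcome $(y,v)$, and their undeflated iterates stay within $\rho$ of $y$.

Approximate the density of $S$ in $L^1$ by a step function supported on finitely many intervals from Lemma 3.7. Apply that lemma and Proposition 3.6, and let the approximation error tend to zero.

(b) The initial distribution is a launch arc of height $O(1)$. Drop the condition on $u-v$ from the definition of an outer arc, noting that now $\|q\|\ge c$ on the whole sphere. In the proof of Proposition 3.6(i), attraction was otherwise used only to keep $S_1$ and $S_2$ below $\zeta$ during undeflated steps.

Without attraction we still have $S_1^++S_2^+\le C(S_1+S_2+|s|)$, and the bounds on $\dot a^+$ and $D^+$ are unchanged. Since $|s|\le h^{2\vartheta}$ and $|s^+|\le|s|^{3/2}$, the number of consecutive undeflated steps is bounded in terms of $\vartheta$. Every return starts with $S_1,S_2=O(b)$, so they remain $O(b+\rho)\le\zeta$.

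The estimate $\gamma\le Ch^{3/8}$ still holds, and no constant in the proof of (i) depends on $\rho$. That proof therefore applies. ∎

*Proof of Theorem 3.3.* Fix a value of $\rho$ that is suitable for every state in $\mathcal S$. Consider the following process. In state $(y,v)$ it waits for a time $\rho X$ and then moves to the outcome of $y+(\rho/U)v$, using fresh copies of $X$ and $U$ each time.

The variable $\rho/U$ has density $\rho/(2s^2)$ on $|s|>\rho$. By (3.2), the points $y+sv$ with $0<|s|\le\rho$ have outcome $(y,v)$. So this process has the rates (3.1), and is the chain $Z$.

Fix $\nu>0$ and an integer $k$. On each line $y+\mathbb Rv$, choose finitely many disjoint bounded intervals to which Lemma 3.7 applies, with $D_1$ taken from Proposition 3.6(ii). Choose them to contain $\rho/U$ with probability at least $1-\nu$. As before, replace the initial density by a step function, with error at most $\nu$. After boundedly many steps, Proposition 3.6 applies at each initial state.

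Now restrict to the points whose value of $\tau/\Theta$ lies in a given interval and whose exit lies in one of the chosen intervals. Proposition 3.6(i) gives the limit of their mass. By part (ii), apart from mass $o(1)$ they form arcs of bounded total height that converge to the line in $C^2$. By Lemma 3.7, one of two things happens:

- they converge to a new minimizer with no further deflated step; or
- after boundedly many steps they form a family to which Proposition 3.6 applies again.

By induction, the joint law of the first $k$ waiting times, divided by $\Theta$, and of their outcomes converges to that of the process above. Here both are stopped on absorption and restricted to exits in the chosen intervals. The restriction and the initial approximation affect limiting probabilities by $O(k\nu)$.

Every exit is produced by a deflated step. So $T$ is at least each exit time, and equals the last one on absorption. The probability that the process completes $k$ waits by time $\lambda$ tends to zero as $k\to\infty$. Letting $\nu\to0$ and then $k\to\infty$ proves both limits. ∎

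### 3.5. The "bad" deflated Gauss–Newton method

The "bad" method of [1] replaces the deflated step by
$$
\hat p=\frac{\beta p-\|Pr\|^2(J_r^TJ_r)^{-1}\nabla\eta}{\beta^2+\|Pr\|^2\|J_r^{+T}\nabla\eta\|^2},\qquad \beta=1-\delta,\qquad P=I-J_rJ_r^+.
$$
For $m=\ell$ the two methods coincide, so our theorems cover both. A nonzero residual removes the pole at $\beta=0$, and with it the means of escape.

**Proposition 3.8.** *Let $y\in Y$ be a local minimizer of $f$ with a positive definite Hessian, $J_r(y)$ of full column rank, and $r(y)\ne0$. There are arbitrarily small neighbourhoods $\mathcal N$ of $y$, and constants $C_{\mathcal N}$, such that the "bad" method never leaves $\mathcal N$ if $0<\epsilon\le1$ and $\sigma\ge C_{\mathcal N}\epsilon^{-3}$.*

*Proof.* Let $\mathcal N$ be a small sublevel neighbourhood of $y$. As in Lemma 3.7, undeflated steps preserve it. In $\mathcal N$ we have
$$
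\|p\|\le C\|x-y\|,\qquad \|Pr\|\ge c,\qquad \delta\le Ch^2/\|x-y\|^2.
$$
So a deflated step starts from $\|x-y\|\le Ch\epsilon^{-1/2}$. Put $\xi=J_r^{+T}\nabla\eta$. Then $\epsilon<\delta=\langle\xi,J_rp\rangle$, and
$$
\|J_r\hat p\|\le\frac1{\|\xi\|}\left(\frac{\|J_rp\|}{2\|Pr\|}+1\right)\le\frac C\epsilon\|J_rp\|.
$$
The next iterate is thus within $Ch\epsilon^{-3/2}$ of $y$, and so lies in $\mathcal N$. ∎

## 4. Examples

### 4.1. Quadratic systems

For quadratic systems, the hypothesis of Theorem 3.3 on the lines $y+\mathbb Rv$ can be verified.

**Corollary 4.1.** *Let $m=\ell$ and let $r$ be quadratic. Let $(y,v)$ be a state with multipliers $\kappa_i$, and put $d=1/\|Q(v)\|$. Then $z=y-dv$ is a nonsingular root of $r$. Let $x^0$ have a fixed density on a line and be almost surely regular with outcome $(y,v)$, for instance as in Theorem 3.1(a).*

1. *If $z\notin Y$, then $\mathbb P(x^k\to z)\to1$ and $T/(\|z-y\|\,\Theta)\Rightarrow X$.*
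2. *If $z\in Y$ and $\operatorname{Re}\kappa_i<\frac12$ for all $i$, then $T/\Theta\to\infty$ in probability.*

*Proof.* We have $r(y+x)=J_r(y)(x+Q(x))$, so $r(y+sv)=(s+s^2/d)J_r(y)v$ and $r(z)=0$. The matrix $d\,DQ(v)$ has eigenvalue $2$ on $v$ and induces $DF(v)$ modulo $v$. Hence
$$
J_r(y)^{-1}J_r(z)=I-d\,DQ(v)
$$
has eigenvalues $-1$ and $1-\kappa_i$, none of which is zero.

Exchanging the roles of $y$ and $z$ shows that $-v$ is a fixed direction at $z$, with multipliers $-\kappa_i/(1-\kappa_i)$. It is attracting exactly when $\operatorname{Re}\kappa_i<\frac12$ for all $i$.

On the line put $\xi=1+2s/d$, so that $r$ is proportional to $\xi^2-1$. The Jacobian is singular at only finitely many points of the line. Elsewhere the undeflated step is
$$
\xi\mapsto(1-\alpha/2)\,\xi+\alpha/(2\xi).
$$
For each $\alpha$ this map is at most two-to-one and has finitely many critical points. Equality in the Armijo test holds at finitely many $\xi$, because it is a rational equation whose left side is unbounded as $\xi\to0$. So all but countably many starting points have orbits that avoid these exceptional points and $\pm1$. Such orbits satisfy condition 1 of Definition 3.2, and have nonzero derivative with respect to the starting point.

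The step increases $\xi$ on $(0,1)$. On $(1,\infty)$ it decreases $\xi$ and keeps it above $1$. A positive orbit therefore stays in a compact subset of $(0,\infty)$, where $\alpha$ is bounded below, and so converges to $y$. Eventually the step is $s\mapsto s^2/(d+2s)$. Thus the approach is along $v$, and the derivative of $\log|s|$ asymptotically doubles at each step. Negative orbits behave symmetrically.

So almost every $s>-d/2$ is regular with outcome $(y,v)$. Almost every $s<-d/2$ is regular with outcome $z$ in case 1, and $(z,-v)$ in case 2. The rate (3.1) is
$$
\frac12\int_{d/2}^\infty s^{-2}\,ds=\frac1d.
$$
In case 1 the chain is absorbed at $z$ at this rate. In case 2 it alternates forever between $(y,v)$ and $(z,-v)$. ∎

The second root therefore lies on the line along which the first run approached $y$, on the far side of $y$.

### 4.2. Himmelblau's function

The first example in [1] is $r(x)=(x_1^2+x_2-11,\ x_1+x_2^2-7)^T$. At $y=(3,2)$,
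$$
Q(u)=\tfrac1{23}\big(4u_1^2-u_2^2,\ 6u_2^2-u_1^2\big)^T.
$$
So $F$ acts on the slope $\xi=u_2/u_1$ by $G(\xi)=(6\xi^2-1)/(4-\xi^2)$. The three fixed points of $G$ are the slopes of the lines from $y$ to the other roots.

| Root | Slope | Multiplier | Distance from $y$ |
|---|---|---|---|
| $z_1\approx(-2.805,\ 3.131)$ | $-0.195$ | $-0.571$ | $5.91$ |
| $z_2\approx(3.584,\ -1.848)$ | $-6.584$ | $-0.196$ | $3.89$ |
| $z_3\approx(-3.779,\ -3.283)$ | $\xi_*\approx0.779$ | $3.114$ | $8.59$ |

The map $G$ is even, and $-\frac14\le G(\xi)<\xi$ on $[0,\xi_*)$. So every slope with $|\xi|<\xi_*$ reaches $[-\frac14,0]$, an invariant interval on which $|G'|<\frac34$. Reciprocal slopes evolve by $\xi\mapsto(4\xi^2-1)/(6-\xi^2)$. The same argument applies to them, with the interval $[-\frac16,0]$, when the slope exceeds $\xi_*$ in modulus.

Take $x^0=y+Sw$ as in Theorem 3.1(a), where the slope of $w$ is not $\pm\xi_*$, and reuse it after each deflation. The first run finds $y$. With probability tending to one, the second run finds $z_1$ if the slope of $w$ has modulus below $\xi_*$, and $z_2$ otherwise. Its period of non-convergence is asymptotically exponential, with scale approximately $5.91\,\Theta$ or $3.89\,\Theta$ respectively.

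Both multipliers are negative, so the third run falls under case 2 of Corollary 4.1. It shuttles between the two known roots. For each fixed $\lambda$, the probability that its period of non-convergence ends within $\lambda\Theta$ iterations tends to zero.

## 5. Conclusions

We have found the law of the period of non-convergence of the deflated Gauss–Newton method for a large shift and a small threshold. Each departure from a deflated solution takes an exponential time, so large variations between runs are intrinsic to the method in this regime. The direction of departure is predictable, being an attracting eigenvector of the second derivative. This suggests a choice of subsequent initial guesses: one undeflated run from $y+(\rho/U)v$ reproduces, in the limit, the effect of about $\rho\Theta$ iterations of Algorithm 2.1.

The results are asymptotic. They give no error bound at the values $\sigma=1$ and $\epsilon=0.01$ used in [1], and we have not optimized the exponent in (2.1). We have not treated $\epsilon=0$, the "good" method at deflated minima with nonzero residual, or the direction of departure when the power iteration does not converge. It also remains open whether the stalling in Corollary 4.1 is permanent.

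## Appendix A. Proof of Lemma 3.5

Let $I$ be the interval of the launch arc, and let $(\psi_n,u_n)$ be its image under $\Phi^n$, regarded as a function on $I$. The density of this image is $g_n=g/\psi_n'$.

By (2.4), on an arc with $S_1,S_2\le1$ we have $\dot\psi^+=2+O(E)$ and $\ddot\psi^+=O(E)$, while $\dot u$ and $\ddot u$ change by $O(E)$. By induction, every image is an arc with $S_1,S_2\le1$. With $\Lambda=2-CE$, its density satisfies
$$
g_{n+1}\le g_n/\Lambda,\qquad D_n\le C\big((2/3)^n+E\big). \tag{A.1}
$$
Note that $\Lambda^{-j}\le C2^{-j}$ for $j\le\log_2(16/b)$.

**Part 1.** Call the sets $\psi_n^{-1}([j\pi,(j+1)\pi))$ the cells of level $n$. The map $\Phi$ is increasing in $\psi$ and doubles multiples of $\pi$ exactly. So each cell is the union of at most two cells of the next level.

Choose $k$ with $8/b\le2^k<16/b$. Within the cell of level $n$ and index $j$, consider the cell of level $n+k$ and index $2^k(j+\frac12)$. Since $|2^{-k}\psi_{n+k}-\psi_n|\le CE$, on this cell
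$$
|\psi_n-(j+\tfrac12)\pi|\le\pi b/8+CE<b/2.
$$
So it lies in $H$ at time $n$.

Therefore at most $(2^k-1)^i$ cells of level $ik$ meet $\{n_*\ge ik\}$. Each has mass at most $\pi W\Lambda^{-ik}$. Since $Ek=o(b)$, their total mass is at most $\pi We^{-bi/32}$. Taking $i=\lfloor\bar n/k\rfloor$ and using $k\le L$ gives the bound $CWe^{-L^2/32}\le h^2W$.

**Part 2.** Call a branch of time $n$ *full* if both of its endpoints lie on the threshold $\delta=\epsilon$ at time $n$, and *partial* otherwise. Let $W_f$ and $W_p$ be the total heights of the two kinds. By (3.3) and (A.1), the density on a branch is constant up to a factor $1+O(b)$.

Take a partial branch of time $n$, and an endpoint $\xi$ that is not on the threshold at that time. It may be an endpoint of $I$. This accounts for at most two branches, each of height at most $W$. Otherwise the points just beyond $\xi$ lie in $H$ at time $n$, but entered it earlier. Then $\xi$ is also an endpoint of a branch of time $n'<n$, which we call the parent, and $\xi$ lies on the threshold at time $n'$.

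By (2.4) and (3.3), a point on the threshold at time $n'$ satisfies
$$
\operatorname{dist}(\psi_{n'+j},\pi\mathbb Z)\le C2^jb\qquad(j\ge1). \tag{A.2}
$$
It can lie in $H$ again only when $2^j\ge c/b$. So the partial branch has at most $Cb$ times the height of its parent. Each branch is the parent of at most two others, and hence
$$
W_p\le2W+Cb(W_f+W_p).
$$

The mass of a full branch is $2b(1+O(b))$ times its height. The mass of a partial branch is at most $3b$ times its height. Thus $bW_f\le M\le W$, and so $W_p\le CW$. Adding the masses and using Part 1,
$$
M=2b(1+O(b))W_f+O(bW).
$$
Therefore $W_f=M/(2b)+O(W)$. Every full branch covers the points within $b/2$ of $\pi/2$ modulo $\pi$, which proves Part 2.

**Part 3.** The required integral is $\Sigma=\sum_{n=1}^{\bar n}\operatorname{mass}\{n_*\ge n\}$. For $b'=b\pm Ch$, let $\chi$ be the indicator of $\frac\pi2+\pi\mathbb Z+[-b',b']$. By (3.3), the indicator of $H$ lies between these two functions. The primitive $\int_0^\psi(\chi-2b'/\pi)$ is $\pi$-periodic and has modulus at most $Cb\operatorname{dist}(\psi,\pi\mathbb Z)$.

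Let $\Gamma$ be a component of $\{n_*\ge n\}$. Integration by parts in $\psi_n$ gives
$$
\Big|\operatorname{mass}(\Gamma\cap\{n_*=n\})-\frac{2b}\pi\operatorname{mass}\Gamma\Big|
\le Cb\sum_{\partial\Gamma}g_n\operatorname{dist}(\psi_n,\pi\mathbb Z)+Cb\big((2/3)^n+E\big)\operatorname{mass}\Gamma,
$$
where we used (A.1) and $h\le bE$. Sum over all $\Gamma$ and all $n\le\bar n$. The last term contributes $O(bM+bE\Sigma)$, and the endpoints of $I$ contribute $O(bW)$.

Every other endpoint of $\Gamma$ is a threshold endpoint of an earlier branch, say of height $W'$. By (A.1) and (A.2), its contribution over all later times is at most
$$
CbW'\sum_{j\ge1}\Lambda^{-j}\min(1,2^jb)\le Cb^2W'\log(1/b).
$$
The branches have total height $O(W/b)$. Together with Part 1, this gives
$$
M=\frac{2b}\pi(1+O(E))\,\Sigma+O(bW\log(1/b)).
$$
Since $E\le b$, Part 3 follows. ∎
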